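# QUICKEST TRANSSHIPMENTS WITH LOAD-DEPENDENT TRANSIT TIMES: THE APPROXIMATION THRESHOLD IS e

Claude

*Autonomous unpublished manuscript*

**Abstract.** Köhler and Skutella introduced flows over time in which all flow on an arc moves at a common speed determined by the current load of the arc. In this model, an average of feasible flows need not be feasible. We ask by what factor time must be stretched before a single feasible flow can keep up with such an average, and we show that the critical factor is Euler's number $\mathrm e$. We assume that flow may wait at nodes, that transit times are finite and continuous, and that both the transit time and the throughput of an arc are nondecreasing in its load.

The same constant governs the quickest transshipment problem, in which every source and sink has a prescribed supply or demand. For efficiently computable transit time functions of the above kind, we give an $(\mathrm e+\varepsilon)$-approximation algorithm. We also show that every guarantee below $\mathrm e$ is NP-hard to achieve, even in acyclic networks with one source, or with one sink, and with concave piecewise linear throughput functions. Finally, if arcs that become blocked above a given load are also admitted, the quickest $s$-$t$-flow problem is NP-hard to approximate within any factor below $2\mathrm e/(\mathrm e+1)\approx1.462$.

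**Key words.** network flow, dynamic flow, transshipment, evacuation, congestion, approximation algorithm

**AMS subject classifications.** 90B10, 90B20, 90C35, 68Q17, 68W25

## 1. Introduction.

In the load-dependent model of Köhler and Skutella [10], flow entering an arc slows down all flow on that arc, including the flow ahead of it. An arc can carry a small amount quickly or a large amount slowly, but it cannot do both at once. The feasible flows therefore do not form a convex set. The aim of this paper is to measure this lack of convexity and to determine its algorithmic price.

The effect matters most when small amounts of flow cannot be neglected. In an evacuation, for example, a small group with a long way to go must arrive just as surely as a large crowd.

**Problem definition and notation.** Let $G=(V,E)$ be a directed network with $n$ nodes. Each arc $a$ has a capacity $u_a\in(0,\infty]$, which bounds its inflow rate, and a transit time $\hat\tau_a(y)$, which depends on its load $y$. Each node $v$ has a balance $b_v$, with $\sum_v b_v=0$. Nodes with $b_v>0$ are *sources*, and nodes with $b_v<0$ are *sinks*. The total supply is $D>0$. Flow may be stored at nodes. The *quickest transshipment problem* asks for a flow over time that meets all balances within the smallest possible time horizon. We denote the infimum of the feasible horizons by $T^*$.

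**Existing results for flow-dependent transit times.** For one source and one sink, Köhler and Skutella [10] give a $(2+\varepsilon)$-approximation algorithm and prove that no guarantee below $37/36$ is possible unless P=NP. Their analysis controls only the average length of the paths in a static flow, and flow lost on long paths is made up on short ones. As they note, this extends to several commodities when only the sum of the flow values is prescribed. It does not apply to individual demands. We are not aware of an earlier constant-factor approximation for quickest transshipments in their model.

For the different model of inflow-dependent transit times, Hall, Langkau, and Skutella [8] give a fully polynomial approximation scheme, even for several commodities. Dressler and Skutella [4] study fixed transit times with upper bounds on the loads. Baumann and Köhler [2] show that earliest arrival $s$-$t$-flows need not exist when transit times depend on the flow. They give constant lower and upper bounds on the delay needed to approximate them.

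**Results for fixed transit times.** With fixed transit times, the $s$-$t$ case goes back to Ford and Fulkerson [6]. Prescribed balances cannot be handled by just adding a supersource and a supersink, since capacities bound rates and not amounts. Hoppe and Tardos [9] nevertheless solve the quickest transshipment problem in strongly polynomial time; see [12] for a faster algorithm. Fleischer and Skutella [5] obtain approximation schemes for more general problems from coarse time-expanded networks.

**New results.** We relax the dynamics of an arc to the following linear condition: the flow that traverses the arc within any interval of length $t$ must fit into a single packet with transit time at most $t$. Under the assumptions of section 2.1, every schedule obeying this condition and the capacity can be realized after stretching time by $\mathrm e+\varepsilon$ (Theorem 3.3). In particular, this holds for averages of feasible flows, and for these no factor below $\mathrm e$ suffices (Corollary 3.8).

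Together with a linear program, this yields an $(\mathrm e+\varepsilon)$-approximation algorithm for quickest transshipments (Theorem 3.6). We prove a matching hardness result for one source, and for one sink, under the standing assumption of [10] on transit times (Theorem 4.3). Thus the factor 2 of [10] does not extend to prescribed demands unless P=NP.

With blocking arcs of the kind used in [10], the reduction also raises the hardness bound for $s$-$t$-flows from $37/36$ to $2\mathrm e/(\mathrm e+1)$ (Corollary 4.4). Unlike the reduction in [10], ours uses static transit times that are not convex in the flow rate; see section 5.

Several ingredients have precedents. Our relaxation is a service curve condition in the sense of network calculus [11]. The smoothing step in section 3.2 adapts an idea from [5]. The constant $\mathrm e$, with lower bound arguments related to Lemma 3.7, is known from randomized online bidding [3] and online speed scaling [1]. Encoding truth values by a conflict between light and heavy flow is due to [10]. The main new ingredients are the admission rule of section 3.1 and the recursive construction of section 4.

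Section 2 describes the model and its relaxation. Section 3 presents the algorithm and the lower bound for a single arc. Section 4 contains the hardness results.

## 2. A convex relaxation of load-dependent transit times.

### 2.1. Description of the model.

A flow on arc $a$ is described by its cumulative inflow $F_a^+(\theta)$ and cumulative outflow $F_a^-(\theta)$ up to and including time $\theta$. Both vanish for $\theta<0$, and $F_a^+$ increases at rate at most $u_a$. As in the examples of [10], an uncapacitated arc may receive a *packet*, that is, a jump of $F_a^+$. Our algorithm does not use packets.

The load is $\ell_a=F_a^+-F_a^-$. Flow entering at time $\nu$ leaves at the time $\xi$ given by

$$\int_\nu^\xi\frac{d\theta}{\hat\tau_a(\ell_a(\theta))}=1. \tag{1}$$

Every bounded continuous inflow has a corresponding outflow. Indeed, time as a function of the distance $z$ traveled satisfies $\theta'(z)=\hat\tau_a\big(F_a^+(\theta(z))-F_a^+(\theta(z-1))\big)$. For continuous $\hat\tau_a$, this can be solved on one unit interval after another.

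A *transshipment with horizon $T$* consists of flows on all arcs such that every arc is empty from time $T$ on and

$$\sum_{a\in\delta^+(v)}F_a^+(\theta)-\sum_{a\in\delta^-(v)}F_a^-(\theta)\ \le\ \max\{b_v,0\} \tag{2}$$

for all $v$ and $\theta$, with the left-hand side equal to $b_v$ at time $T$. Here $\delta^+(v)$ and $\delta^-(v)$ are the outgoing and incoming arcs of $v$.

We call $g_a(y):=y/\hat\tau_a(y)$ the *throughput* at load $y$.

*Assumption* 2.1. Each function $\hat\tau_a:[0,\infty)\to(0,\infty)$ is continuous and nondecreasing, and $g_a$ is nondecreasing.

In [10], one starts from the transit time $\tau_a(x)$ at static flow rate $x$, and $g_a$ is the inverse of $x\mapsto x\tau_a(x)$. The standing assumption there [10, Assumption 2.2] makes $g_a$ strictly increasing and concave. For positive and finite transit times, this implies Assumption 2.1. Infinite transit times occur only in Corollary 4.4.

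The size of the largest packet that crosses an otherwise empty arc within time $t$ is

$$Y_a(t):=\sup\big(\{0\}\cup\{y:\hat\tau_a(y)\le t\}\big)\in[0,\infty].$$

For statements about running time, we assume that $\hat\tau_a$ and $Y_a$ are *efficiently computable*. By this we mean that they can be evaluated up to a factor $1+\varepsilon$ in time polynomial in the input size and $1/\varepsilon$. This holds, for example, if $g_a$ is piecewise linear and given by its pieces. It also holds for the two road traffic functions in [10, Figure 1].

### 2.2. Basic results and observations.

When only one arc is involved, we omit the index $a$.

*Observation* 2.2. If $0<y\le Y(t)$, then $\hat\tau(y)\le t$. Moreover, $\kappa Y(t)\le Y(\kappa t)$ for all $\kappa\ge1$.

*Proof.* The first statement holds because $\hat\tau$ is continuous and nondecreasing. The second holds because $g(\kappa y)\ge g(y)$ gives $\hat\tau(\kappa y)\le\kappa\hat\tau(y)$. ∎

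Suppose that we mark $y$ units of flow that enter and leave the arc within $[\alpha,\beta]$. Their load $\ell'$ satisfies $\ell'(\theta)\le\min\{y,\ell(\theta)\}$. Integrating (1) over the marked flow gives

$$y=\int_\alpha^\beta\frac{\ell'(\theta)}{\hat\tau(\ell(\theta))}\,d\theta; \tag{3}$$

compare [10, equation (4)].

LEMMA 2.3. *At most $Y(\beta-\alpha)$ units of flow enter and leave an arc within $[\alpha,\beta]$.*

*Proof.* The integrand in (3) is at most $g(\ell'(\theta))\le g(y)$. For $y>0$, it follows that $\hat\tau(y)\le\beta-\alpha$. ∎

We can now define the relaxation. Let $A$ and $B$ be continuous nondecreasing functions that vanish on $(-\infty,0]$ and equal a common constant $Q$ on $[H,\infty)$. The pair $(A,B)$ is *admissible* for the arc, with *horizon* $H$ and *lag* $\Delta\in(0,H]$, if for all $\alpha<\beta$

$$A(\beta)-A(\alpha)\le u\,(\beta-\alpha), \tag{4}$$

$$B(\alpha+\Delta)\le A(\alpha), \tag{5}$$

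$$B(\beta)-A(\alpha)\le Y(\beta-\alpha). \tag{6}$$

We regard $A(\theta)$ as the amount available at the tail by time $\theta$, and $B(\theta)$ as the amount required at the head. A flow on the arc *realizes $(A,B)$ with stretch $\lambda$* if

$$F^+(\lambda\theta)\le A(\theta)\quad\text{and}\quad F^-(\lambda\theta)\ge B(\theta)\qquad\text{for all }\theta. \tag{7}$$

Such a flow carries exactly $Q$ units and is finished at time $\lambda H$.

*Observation* 2.4. Every convex combination of the pairs $(F^+,F^-)$ of flows with finite horizon and without packets is admissible.

*Proof.* Each such pair satisfies (4), and it satisfies (5) with $\Delta=\hat\tau(0)$. Lemma 2.3 gives (6). All three conditions are linear. ∎

## 3. An approximation algorithm.

### 3.1. Realizing an admissible pair.

It is not enough to let flow enter as soon as it is available. A large amount with a late deadline would then slow down a small and urgent amount ahead of it. We therefore admit flow in batches of controlled size.

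Fix an admissible pair $(A,B)$. If $u<\infty$, we first replace $B$ by

$$\tilde B(\theta):=\max_{t\ge0}\,\big(B(\theta+t)-ut\big).$$

This function is nondecreasing and $u$-Lipschitz, and $B\le\tilde B\le Q$. By (4),

$$B(\beta+t)-ut-A(\alpha)\le B(\beta+t)-A(\alpha+t),$$

so (5) and (6) remain valid. We may thus assume that $B$ is $u$-Lipschitz.

Fix an integer $k\ge3$ and put

$$h:=\frac1k,\qquad\gamma:=\frac1{1-h},\qquad c:=\gamma^k,\qquad\lambda_k:=\frac{ck}{k-2}.$$

Then $(1+h)^k\le c<4$ and $\lambda_k=\mathrm e+O(1/k)$. The weights $w_j:=h\gamma^{k-j}$, $0\le j<k$, satisfy

$$1+\sum_{j=p}^{k-1}w_j=\gamma^{k-p}\qquad(0\le p<k). \tag{8}$$

We construct release times $r_i$, deadlines $d_i$, amounts $q_i$, and admission times $\theta_i$. For $i\le0$, let $r_i:=0$, $d_i:=\Delta$, and $q_i:=0$. Let $\theta_0:=\Delta/c$. For $i\ge0$, let $r_{i+1}$ be the smallest zero in $[r_i,\theta_i]$ of

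$$\varphi_i(r):=A(r)-B\big(d_i+hc(\theta_i-r)\big),$$

and set $q_{i+1}:=A(r_{i+1})$ and

$$d_{i+1}:=d_i+hc\,(\theta_i-r_{i+1}),\qquad \theta_{i+1}:=\theta_i+\frac hc\,(d_i-r_{i-k+1}). \tag{9}$$

For orientation, suppose that all flow is available almost at once, so that $r_i\approx0$. Then $\theta_i\approx d_i/c$, and each unit is held back for about a $1/\mathrm e$ fraction of its time window.

LEMMA 3.1. *The four sequences are well defined and nondecreasing. For all $i\ge0$, we have $q_i=A(r_i)=B(d_i)$, $r_i\le\theta_i$, $d_i-r_i\ge\Delta$, and*

$$d_i=c\,\theta_i-\sum_{j=0}^{k-1}w_jr_{i-j}. \tag{10}$$

*Proof.* The statements hold for $i=0$, since $B(\Delta)=0$ by (5). Assume that they hold up to $i$. The function $\varphi_i$ is continuous and nondecreasing, and $\varphi_i(r_i)\le0\le\varphi_i(\theta_i)$. Hence $r_{i+1}$ exists. It follows that $q_{i+1}=B(d_{i+1})$, that none of the sequences decreases, and that $r_{i+1}\le\theta_i\le\theta_{i+1}$.

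If $r_{i+1}=r_i$, then $d_{i+1}-r_{i+1}\ge\Delta$ by induction. Otherwise $\varphi_i(r)<0$ for $r\in[r_i,r_{i+1})$. By (5), this implies $d_i+hc(\theta_i-r)>r+\Delta$. Letting $r$ tend to $r_{i+1}$ gives the same conclusion.

Let $\Sigma_i$ denote the sum in (10). By the definition of the weights,

$$\Sigma_{i+1}=hc\,r_{i+1}+(1-h)\Sigma_i-h\,r_{i-k+1}.$$

Together with (9) and the induction hypothesis, this yields

$$c\theta_{i+1}-\Sigma_{i+1}=(c\theta_i-\Sigma_i)+h(d_i+\Sigma_i)-hc\,r_{i+1}=d_i+hc(\theta_i-r_{i+1})=d_{i+1}.\qquad∎$$

The next lemma shows that there is always time for $k$ further steps before the current deadline, regardless of what is released later.

LEMMA 3.2. *For all $i\ge0$, we have $c(\theta_i-r_i)\le d_i-r_i$ and $\theta_{i+k}\le d_i$.*

*Proof.* Fix $i$. Let $s_p:=r_i-r_{i-p}\ge0$ for $p\ge1$, and $s_p:=0$ for $p\le0$. The weights sum to $c-1$, so (10) can be written as

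$$d_i-r_i=c(\theta_i-r_i)+\sum_{p=1}^{k-1}w_ps_p. \tag{11}$$

This proves the first inequality.

Put $z_t:=\theta_{i+t}-r_i\ge0$ for $t\ge0$. Applying (10) at index $i+t$ gives

$$\begin{aligned}d_{i+t}-r_{i+t-k+1}&=cz_t+\sum_{j=0}^{k-1}w_j(r_i-r_{i+t-j})+(r_i-r_{i+t-k+1})\\&\le cz_t+\sigma_t,\qquad\text{where }\ \sigma_t:=\sum_{j=0}^{k-1}w_js_{j-t}+s_{k-1-t}\ge0.\end{aligned}$$

By (9), therefore, $z_{t+1}\le(1+h)z_t+(h/c)\sigma_t$. Since $(1+h)^k\le c$, iterating this inequality yields

$$z_k\le cz_0+h\sum_{t=0}^{k-1}\sigma_t.$$

For $1\le p<k$, the coefficient of $s_p$ on the right is $h\big(1+\sum_{j=p}^{k-1}w_j\big)$, which equals $w_p$ by (8). Thus $z_k\le d_i-r_i$ by (11). ∎

THEOREM 3.3. *Under Assumption 2.1, every admissible pair can be realized with stretch $\lambda_k$ by a flow that obeys the capacity and whose inflow rate is piecewise constant with $O(kH/\Delta)$ pieces. If $A$ and $B$ are piecewise linear with rational data, this inflow can be computed in time polynomial in the input size, $k$, and $H/\Delta$.*

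*Proof.* Write $\lambda=\lambda_k$. For $i\ge1$, *batch* $i$ consists of $q_i-q_{i-1}$ units. It enters at a constant rate during the *phase* $J_i:=[\lambda\theta_i,\lambda\theta_{i+1}]$, whose length is

$$|J_i|=\frac{d_i-r_{i-k+1}}{k-2}. \tag{12}$$

If $u<\infty$, the Lipschitz property of $B$ and Lemma 3.2 give

$$q_i-q_{i-1}\le u(d_i-d_{i-1})=uhc(\theta_{i-1}-r_i)\le uh(d_i-r_i)\le u|J_i|.$$

So the capacity is obeyed. For $\theta\in[\theta_i,\theta_{i+1}]$, we have $F^+(\lambda\theta)\le q_i=A(r_i)\le A(\theta)$. This is the first half of (7).

We claim that all batches $j\le i-k+1$ have left the arc when $J_i$ begins. This is vacuous for $i\le k-1$. Assume that it holds up to some $i\ge k-1$. During any phase $J_l$ with $l\le i$, the load is then at most

$$q_l-q_{l-k+1}=B(d_l)-A(r_{l-k+1})\le Y(d_l-r_{l-k+1}).$$

By Observation 2.2 and (12), we have $\hat\tau(\ell(\theta))\le(k-2)|J_l|$ whenever the arc is nonempty during $J_l$. Suppose that a positive amount of batch $i-k+2$ has not left by the end of $J_i$. It has then spent the $k-2$ phases $J_{i-k+3},\dots,J_i$ on the arc. Each of them contributes at least $1/(k-2)$ to the integral in (1), a contradiction. This proves the claim.

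By the claim and Lemma 3.2, batch $j$ has left by time $\lambda\theta_{j+k-1}\le\lambda d_{j-1}$. For $\theta\in[d_{j-1},d_j]$, we obtain $F^-(\lambda\theta)\ge q_j\ge B(\theta)$. Moreover, $B$ vanishes up to $d_0$, and $d_i\ge\theta_i\ge i\Delta/(4k)$. This proves the second half of (7). It also shows that $q_i=Q$ for $i\ge4kH/\Delta$.

Finally, if $B$ is piecewise linear, then so is $\tilde B$, and it is found in one backward sweep. Each step of the recursion locates one piece of $\varphi_i$ and solves a linear equation. The new values are affine functions of earlier ones, with coefficients of polynomial encoding length. A common denominator of all values therefore grows by only polynomially many bits per step. ∎

### 3.2. A related static flow problem.

We now compute admissible pairs for all arcs at once. Given a tentative horizon $T$, put

$$\kappa:=1+\frac1k,\qquad N:=nk^2,\qquad\Delta:=\frac TN.$$

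*Round* $i$ is the interval $((i-1)\Delta,i\Delta]$, and time $0$ belongs to round 1. For $1\le i\le j\le N$, the variable $x_{aij}\ge0$ represents the flow that enters arc $a$ in round $i$ and leaves it in round $j$. Let $\bar Y_a$ be a computed approximation with $Y_a\le\bar Y_a\le\kappa Y_a$. The system $\mathrm{LP}(T)$ consists of

$$\sum_{a\in\delta^+(v)}\ \sum_{i\le l,\ j\ge i}x_{aij}-\sum_{a\in\delta^-(v)}\ \sum_{i\le j\le l}x_{aij}\le\max\{b_v,0\}\qquad\text{for all }v,\ l, \tag{13}$$

$$\sum_{j\ge i}x_{aij}\le u_a\Delta\qquad\text{for all }a,\ i, \tag{14}$$

$$\sum_{l\le i\le j\le l'}x_{aij}\le\bar Y_a\big((l'-l+1)\Delta\big)\qquad\text{for all }a,\ l\le l'. \tag{15}$$

For $l=N$, we also require the left-hand side of (13) to equal $b_v$.

LEMMA 3.4. *If there is a transshipment with horizon $T$, then $\mathrm{LP}(T)$ is feasible.*

*Proof.* Give the variables their intended values. The constraints follow from (2), the capacities, and Lemma 2.3, respectively. ∎

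LEMMA 3.5. *From a solution of $\mathrm{LP}(T)$, one can compute in polynomial time piecewise linear admissible pairs $(A_a,B_a)$ with horizon $\kappa^4T$ and lag $\Delta$. When substituted for $(F_a^+,F_a^-)$, they satisfy (2) and meet all balances.*

*Proof.* Consider the time-expanded network with nodes $(v,l)$, holdover arcs from $(v,l)$ to $(v,l+1)$, and an arc $(a,i,j)$ from $(v,i)$ to $(v',j)$ for each $a=(v,v')$ and $i\le j$. By (13), $x$ extends to a static flow in this network, with supplies in layer 1 and demands in layer $N$.

Decompose this flow into paths and cycles, and discard the cycles. Whenever a path leaves a node of $G$ and later returns to it, let it wait there instead. We obtain polynomially many weighted paths that meet all balances. Each uses fewer than $n$ arcs of $G$, and the total weight on $(a,i,j)$ is at most $x_{aij}$.

Let $W:=T/k$, so that $W+n\Delta=\kappa W$. Spread the weight of each path uniformly over a parameter $\sigma\in[0,W]$. If the path uses $(a,i,j)$ after $p$ earlier arcs of $G$, assign to the flow with parameter $\sigma$ the following *window* on $a$:

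$$[(i-1)\Delta+\eta,\ j\Delta+\eta],\qquad\text{where }\eta:=p\Delta+\sigma.$$

The next arc of the path is entered in some round $i'\ge j$, and its offset is $\eta+\Delta$. Its window therefore begins no earlier than this one ends. Every window has length at least $\Delta$ and ends by time $T+\kappa W\le\kappa^2T$.

Let $A_a^0(\theta)$ be the amount of flow whose window on $a$ begins by time $\theta$. Let $B_a^0(\theta)$ be the amount whose window ends by then. These functions are continuous and piecewise linear. By the preceding paragraph, they satisfy (2) and (5) and meet the balances.

The offsets $\eta$ of the flow on $(a,i,j)$ lie in $[0,\kappa W]$ and have density at most $x_{aij}/W$. Hence, at a time that is not a multiple of $\Delta$, at most $\kappa W/\Delta$ values of $i$ contribute to the slope of $A_a^0$. By (14), this slope is at most $\kappa u_a$.

Similarly, $B_a^0(\beta)-A_a^0(\alpha)$ is at most the amount of flow whose window lies in $[\alpha,\beta]$. By (15), this amount is at most

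$$\frac1W\int_0^{\kappa W}\ \sum_{i\le j:\ [(i-1)\Delta,\,j\Delta]\subseteq[\alpha-\eta,\,\beta-\eta]}x_{aij}\ d\eta\ \le\ \kappa^2\,Y_a(\beta-\alpha).$$

By Observation 2.2, the functions $A_a(\theta):=A_a^0(\theta/\kappa^2)$ and $B_a(\theta):=B_a^0(\theta/\kappa^2)$ have all the required properties. ∎

### 3.3. An $(\mathrm e+\varepsilon)$-approximation algorithm.

THEOREM 3.6. *Suppose that Assumption 2.1 holds and that all $\hat\tau_a$ and $Y_a$ are efficiently computable. For every feasible instance and every $\varepsilon>0$, a transshipment with horizon at most $(\mathrm e+\varepsilon)T^*$ can be computed in time polynomial in the input size and $1/\varepsilon$.*

*Proof.* We have

$$\min_a\hat\tau_a(0)\ \le\ T^*\ \le\ \sum_a\big(D/u_a+\hat\tau_a(D)\big).$$

For the upper bound, take an acyclic static flow that meets the balances, ignoring capacities, and serve its arcs one at a time in topological order.

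By Lemma 3.4, $\mathrm{LP}(T)$ is feasible for all $T>T^*$. Starting slightly below the lower bound and repeatedly multiplying by $\kappa$, we find after polynomially many trials some $T\le\kappa T^*$ for which it is feasible. Apply Lemma 3.5, and then apply Theorem 3.3 to each arc separately. Here $H/\Delta=O(nk^2)$, so this takes polynomial time.

All arcs use the same stretch $\lambda_k$. By (7), the resulting flows therefore satisfy (2) and meet all balances. Their horizon is at most $\lambda_k\kappa^5T^*=(\mathrm e+O(1/k))T^*$. It remains to choose $k$ of order $1/\varepsilon$. ∎

### 3.4. A lower bound on the stretch.

Let $K\ge3$ and $0<y_1\le\dots\le y_{K-1}$. The *staircase arc* with these *thresholds* is the uncapacitated arc with throughput

$$g(y):=\frac yK+\sum_{j=1}^{K-1}\Big(\frac1j-\frac1{j+1}\Big)\min\{y,y_j\}.$$

This function is strictly increasing, concave, and piecewise linear. Dividing by $y$ shows that $1\le\hat\tau\le K$. It also shows that, for $1\le j<K$ and $M\ge K^2$,

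$$\hat\tau(y)\le j\ \text{ if }y\le y_j,\qquad\qquad\hat\tau(y)\ge j\ \text{ if }y\ge My_j. \tag{16}$$

For the second statement, note that $1/\hat\tau(y)\le1/(j+1)+1/M\le1/j$.

LEMMA 3.7. *For every $\rho\in(1,\mathrm e)$, there is an integer $K\ge3$ with the following property. Let $M\ge K^3$, and consider any flow on any staircase arc with $K-1$ thresholds, and any time $\alpha$. Then, for some $i\in\{2,\dots,K\}$, less than $M^2y_{i-1}$ units enter and leave the arc within $[\alpha,\alpha+\rho(i+1)]$.*

*Proof.* Choose $K$ so large that $\Lambda:=\ln(K-1)$ satisfies

$$\Lambda-1>\frac\rho{\mathrm e}\,(\Lambda+4). \tag{17}$$

Suppose that the conclusion fails. Put $P(\theta):=\hat\tau(\ell(\alpha+\theta))\ge1$ and $\eta:=\rho(K+1)/M$. Since $M\ge K^3$, we have $\eta\Lambda\le1$.

Fix $j\in\{1,\dots,K-1\}$. Mark exactly $y=M^2y_j$ units that enter and leave within $[\alpha,\alpha+\rho(j+2)]$. Whenever $P(\theta)<j$, the load is less than $y/M$ by (16). Dividing (3) by $y$ therefore gives

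$$1-\eta\le\int_0^{\rho(j+2)}\frac{\mathbf 1[P(\theta)\ge j]}{P(\theta)}\,d\theta.$$

For real $t\in[1,K-1]$, the choice $j=\lceil t\rceil$ yields

$$1-\eta\le\int_0^{\rho(t+3)}\frac{\mathbf 1[P(\theta)\ge t]}{P(\theta)}\,d\theta.$$

We integrate this inequality against $dt/t$ and exchange the order of integration. For fixed $\theta$, only values of $t$ between $\mu(\theta):=\max\{1,\theta/\rho-3\}$ and $P(\theta)$ contribute. Since $\ln x\le x/\mathrm e$, we obtain

$$\Lambda-1\le\int_0^{\rho(K+2)}\frac{\max\{0,\ln(P(\theta)/\mu(\theta))\}}{P(\theta)}\,d\theta\le\frac1{\mathrm e}\int_0^{\rho(K+2)}\frac{d\theta}{\mu(\theta)}=\frac\rho{\mathrm e}\,(4+\Lambda).$$

This contradicts (17). ∎

We can now say how far the model is from being convex.

COROLLARY 3.8. *On an arc satisfying Assumption 2.1, every convex combination of flows with finite horizon and without packets can be realized with any stretch $\lambda>\mathrm e$. This is false for every $\lambda<\mathrm e$, even for strictly increasing concave throughput functions.*

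*Proof.* Admissibility is preserved when time is stretched. The first statement thus follows from Observation 2.4 and Theorem 3.3, with $k$ chosen such that $\lambda_k\le\lambda$.

For the second, choose $\rho\in(1,\mathrm e)$ with $\rho\ge\lambda$. Take $K$ from Lemma 3.7, and let $M:=K^3$ and $y_i:=M^{3i}$ for $1\le i\le K$. On the staircase arc with thresholds $y_1,\dots,y_{K-1}$, let the $i$th flow send in $y_i$ units at a constant rate during $[0,1]$. It is finished by time $i+1$. The average of these $K$ flows therefore has $B(i+1)\ge y_i/K\ge M^2y_{i-1}$ for $2\le i\le K$. A realization with stretch $\lambda$ would contradict Lemma 3.7 with $\alpha=0$. ∎

## 4. Complexity results.

Lemma 3.7 shows that if flows of $K$ different magnitudes share an arc, then one of them is delayed. We first make it NP-hard to decide whether such sharing can be avoided. We then nest this construction so that the delays add up. The reduction is from the following NP-complete problem.

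3-SATISFIABILITY

Given: A Boolean formula $\Phi$ in conjunctive normal form with one to three literals per clause.

Question: Is $\Phi$ satisfiable?

A *$K$-system* consists of a finite set $U$ and nonempty families $\mathcal F_1,\dots,\mathcal F_K$ of nonempty subsets of $U$. A set *hits* a family if it meets each of its members. A *selection* is a tuple $(X_1,\dots,X_K)$ of subsets of $U$ such that $X_i$ hits $\mathcal F_i$ for all $i$. The gap in the next lemma resembles those known for rainbow colorings of hypergraphs [7]. The version we need has an elementary proof.

LEMMA 4.1. *For fixed $K$, one can construct from $\Phi$ in polynomial time a $K$-system with the following properties. If $\Phi$ is satisfiable, then some selection consists of pairwise disjoint sets. Otherwise, the sets of every selection have a common element.*

*Proof.* For each pair $i<j$, define a *basic system* on the set $U_0$ of all literals. Its $i$th family consists of the pairs $\{z,\neg z\}$, and its $j$th family consists of the clauses. Every other family consists of all singletons.

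Given a satisfying assignment, we obtain a selection with $X_i\cap X_j=\emptyset$. Take the false literals for $X_i$, the true literals for $X_j$, and $U_0$ for all other sets. If $\Phi$ is unsatisfiable, then in every selection $X_j$ contains a complementary pair. The set $X_i$ meets this pair, and all other sets equal $U_0$. So there is a common element.

The *composition* of a basic system $(U_0;\mathcal G_1,\dots,\mathcal G_K)$ with a system $(U;\mathcal F_1,\dots,\mathcal F_K)$ has ground set $U_0\times U$. Its $i$th family consists of all sets

$$\bigcup_{x\in S}\{x\}\times S_x\qquad\text{with }S\in\mathcal G_i\text{ and }S_x\in\mathcal F_i\text{ for each }x\in S.$$

There are at most $|\mathcal G_i||\mathcal F_i|^3$ such sets. We compose all $\binom K2$ basic systems, one at a time. For fixed $K$, this takes polynomial time.

The componentwise product of two selections is a selection of the composition. If $\Phi$ is satisfiable, the product of the selections described above therefore has pairwise disjoint sets.

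Now suppose that, in both factors, every selection has a common element. Let $(X_1,\dots,X_K)$ be a selection of the composition. Let $Z_i$ be the set of those $x\in U_0$ whose fiber $\{x':(x,x')\in X_i\}$ hits $\mathcal F_i$. Then $Z_i$ hits $\mathcal G_i$. Otherwise we could choose $S\in\mathcal G_i$ disjoint from $Z_i$ and, for each $x\in S$, a set $S_x$ missed by the fiber. This would give a set missed by $X_i$. Hence some $x$ lies in all $Z_i$. The fibers over $x$ form a selection and thus share an element $x'$. Then $(x,x')$ lies in all $X_i$. The lemma follows by induction. ∎

Fix a rational $\rho\in(1,\mathrm e)$, the corresponding $K$ from Lemma 3.7, and a positive integer $L$. Let $(U;\mathcal F_1,\dots,\mathcal F_K)$ be the system from Lemma 4.1. For a word $\omega=i_1\dots i_p$ over $\{1,\dots,K\}$, put $\|\omega\|:=\sum_j(i_j+1)$. We write $\omega\cdot i$ for $\omega$ followed by the letter $i$.

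The network has *main nodes*, which are labeled by words, and auxiliary nodes. The source is a main node labeled by the empty word. A main node $v$ with label $\omega$ is a sink if $\|\omega\|\ge L$. Otherwise we attach the following to it.

(i) For each $x\in U$, there is a new auxiliary node $v_x$ and a staircase arc $(v,v_x)$.

(ii) For each $i$ and each $S\in\mathcal F_i$, there is a new main node $v_{i,S}$ with label $\omega\cdot i$, called a *child* of $v$. For each $x\in S$, there is an uncapacitated arc $(v_x,v_{i,S})$ with fixed transit time 1.

Labels have at most $L$ letters. The network is thus acyclic, and its number $n$ of nodes is polynomial for fixed $K$ and $L$. It remains to specify demands and thresholds. Let $M:=\max\{K^3,2n\}$ and

$$\pi(i_1\dots i_p):=\sum_{j=1}^p i_j(K+1)^{L-j},\qquad m(\omega):=M^{4\pi(\omega)}.$$

A sink with label $\omega$ has demand $m(\omega)$, and the source supplies the total demand. The staircase arcs leaving a node with label $\omega$ have the thresholds

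$$y_i:=\frac{m(\omega\cdot(i+1))}{M^3},\qquad1\le i<K. \tag{18}$$

All these numbers are polynomially bounded, since $\pi$ is bounded by a constant.

Reading labels as numbers in base $K+1$ gives two facts. First, $m(\omega)\le m(\omega\cdot i)/M^4$ for every $i$. Second, if $i<K$ and the label $\omega'$ begins with $\omega\cdot i$, then $m(\omega')\le m(\omega\cdot(i+1))/M^4=y_i/M$. Hence the sinks whose labels begin with $\omega\cdot i$ have total demand at most $y_i$.

LEMMA 4.2. *If $\Phi$ is satisfiable, then there is a transshipment with horizon $L+K$. Otherwise, every transshipment has horizon at least $\rho L$.*

*Proof.* Suppose first that $(X_1,\dots,X_K)$ is a selection of pairwise disjoint sets. We arrange that every main node $v$ with label $\omega$ holds, at time $\|\omega\|$, the total demand of the sinks in its subtree. This is true for the source.

If $v$ is not a sink, choose for each child $v_{i,S}$ some $x\in X_i\cap S$. At time $\|\omega\|$, send the flow destined for this child into $(v,v_x)$ as a packet. An arc with $x\in X_i$ then carries only flow for sinks whose labels begin with $\omega\cdot i$. By (16), or by $\hat\tau\le K$ if $i=K$, its transit time is at most $i$. The flow thus reaches the child by time $\|\omega\|+i+1=\|\omega\cdot i\|$. Every sink label satisfies $\|\omega\|\le L+K$, which proves the first statement.

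Now let $\Phi$ be unsatisfiable, and consider any transshipment. Call a main node with label $\omega$ *late* if less than $m(\omega)$ units arrive at it along arcs strictly before time $\rho\|\omega\|$. The source is late. We claim that every late node $v$ that is not a sink has a late child.

Let $\omega$ be the label of $v$, and put $\alpha:=\rho\|\omega\|$. Less than $m(\omega)$ units leave $v$ before time $\alpha$. This is trivial for the source and follows from (2) otherwise. For each $i$, let

$$X_i:=\Big\{x\in U:\ F^-_{(v,v_x)}\big(\alpha+\rho(i+1)\big)\ge\frac{2\,m(\omega\cdot i)}M\Big\}.$$

Suppose that no child is late. Then each $v_{i,S}$ receives at least $m(\omega\cdot i)$ units before time $\alpha+\rho(i+1)$. This flow has crossed the arcs $(v,v_x)$ with $x\in S$, of which there are at most $M/2$. Hence $X_i$ meets $S$, and $(X_1,\dots,X_K)$ is a selection. By Lemma 4.1, some $x$ lies in all $X_i$.

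Consider the arc $(v,v_x)$. For every $i\in\{2,\dots,K\}$, the amount that enters and leaves it within $[\alpha,\alpha+\rho(i+1)]$ is at least

$$\frac{2\,m(\omega\cdot i)}M-m(\omega)\ \ge\ \frac{m(\omega\cdot i)}M\ =\ M^2y_{i-1},$$

by (18). This contradicts Lemma 3.7 and proves the claim.

It follows that some sink is late. Its demand is not met before time $\rho L$. ∎

THEOREM 4.3. *Unless P=NP, the quickest transshipment problem with load-dependent transit times has no polynomial-time approximation algorithm with a constant guarantee below $\mathrm e$. This holds even for acyclic uncapacitated networks with a single source and with strictly increasing, concave, piecewise linear throughput functions. It also holds with a single sink in place of a single source.*

*Proof.* The gap $\rho L/(L+K)$ in Lemma 4.2 can be brought arbitrarily close to $\mathrm e$ by choosing first $\rho$ and then $L$.

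For a single sink, reverse all arcs and negate all balances. Running a transshipment backward in time replaces each load $\ell_a(\theta)$ by $\ell_a(T-\theta)$. This preserves (1) and flow conservation, and there are no capacities to check. The reversed instance therefore has the same feasible horizons. ∎

Packets are not essential here. A path has at most $2L$ arcs, so replacing each packet in Lemma 4.2 by a pulse of duration $1/(2L)$ increases the horizon by at most 1.

The reductions in [10] use *blocking arcs*, whose transit time is constant up to a given load and infinite above it. With such arcs, we can enforce the individual demands using only one sink.

COROLLARY 4.4. *Suppose that blocking arcs are admitted in addition to the arcs of Theorem 4.3. Unless P=NP, the quickest $s$-$t$-flow problem then has no polynomial-time approximation algorithm with a constant guarantee below $2\mathrm e/(\mathrm e+1)$.*

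*Proof.* Add a node $t$ with demand $D$ to the above network. Join each former sink, with label $\omega$, to $t$ by an uncapacitated arc whose transit time is $\rho L$ up to load $m(\omega)$ and infinite above it. If $\Phi$ is satisfiable, the horizon $L+K+\rho L$ suffices.

Conversely, consider a flow with horizon $T<2\rho L$. All flow on a new arc enters by time $T-\rho L<\rho L$, and none of it leaves before time $\rho L$. It is therefore all on the arc at the same time, so it amounts to at most $m(\omega)$ units. These bounds sum to $D$ and must all be tight. Thus every former sink receives its demand by time $T-\rho L<\rho L$. By Lemma 4.2, $\Phi$ is satisfiable.

The resulting gap $2\rho L/(L+K+\rho L)$ can be brought arbitrarily close to $2\mathrm e/(\mathrm e+1)$. ∎

## 5. Concluding remarks.

Theorems 3.6 and 4.3 determine the approximation threshold for finite, efficiently computable transit times. It is $\mathrm e$ both under Assumption 2.1 and under the stronger standing assumption of [10]. Staircase arcs, however, do not have a static transit time $\tau_a(x)$ that is convex in the flow rate. For that smaller class, which contains the usual road traffic functions, our algorithm applies but our lower bounds do not. We do not know its threshold, and we have not determined the threshold for $s$-$t$-flows.

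The admission rule of section 3.1 holds flow back at the tails of arcs, and the method also lets early flow wait at their heads. It would be interesting to know whether a constant stretch still suffices when storage at intermediate nodes is forbidden.
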